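# ON THE ASYMMETRY OF PRIMAL AND DUAL LEVEL SETS IN LINEAR AND CONIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a conic optimization problem over a regular cone $C$ and its dual, both strictly feasible. We show that the Minkowski asymmetries $\alpha$ and $\beta$ of the primal and dual objective level sets, taken at the same optimality gap, satisfy

$$(2\alpha+1)(2\beta+1)\ \ge\ 2\kappa_C+1,$$

where $1/\kappa_C$ is the supremum, over all norms, of the product of the min-widths of $C$ and $C^*$. The constant is best possible for every regular cone. For linear programming it is the number of variables, and equality occurs for every pair of positive integers $(\alpha,\beta)$. For semidefinite programming of order $p$ it is $p$, and the whole trade-off is attained up to absolute constants. In that case we also show that $m$ equations force $1+\alpha\ge p^2/(6(p+2m))$. Finally, every regular cone in $\Re^n$ carries a problem for which both asymmetries are $O(\sqrt n)$.

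**Key words.** conic optimization, duality, level sets, Minkowski asymmetry, min-width

**AMS subject classifications.** 90C05, 90C22, 90C25, 90C46, 52A23

## 1. Introduction and motivation

We study the shapes of the objective level sets of the dual pair

$$\begin{array}{lll} P: & \text{minimize} & c^Tx\\ & \text{s.t.} & Ax=b,\\ && x\in C,\end{array}\qquad\qquad \begin{array}{lll} D: & \text{maximize} & b^Ty\\ & \text{s.t.} & A^Ty+s=c,\\ && s\in C^*,\end{array}$$

where $C\subset\Re^n$ is a closed convex cone. Freund [6] proved that the *sizes* of these sets are linked: a primal level set contains a long vector precisely when the dual level sets stay near the boundary of $C^*$. Such quantities depend on a norm, and they can be improved by rescaling the problem; see Xiong and Freund [15]. We ask whether the *shapes* of the two sets, which no rescaling can change, are linked as well.

Two examples from linear programming (LP) suggest that they are.

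*Example 1.* Suppose that an LP with $n$ variables and $m$ equations has an optimal basis that is primal and dual nondegenerate. Near the optimum, the two level sets are simplices of dimensions $n-m$ and $m$.

*Example 2.* To make the primal level sets centrally symmetric, take $n=2k$, $c=0$, and the equations $x_j+x_{k+j}=1$. The primal level sets are now cubes. The dual level sets are given by $s_j=s_{k+j}\ge0$ and $\sum_{j\le k}s_j\le\delta$, so they are simplices of dimension $n/2$.

This leads to the following question:

> Can the primal and dual level sets of one problem both be nearly centrally symmetric?

For a nonempty compact convex set $S$, the *Minkowski asymmetry* is

$$\operatorname{asym}(S):=\min\{\alpha\ge0 \mid (1+\alpha)\bar x-S\subset\alpha S\ \text{ for some }\bar x\in S\}.$$

It is affinely invariant, equals $0$ for a point, and equals $1$ for any other centrally symmetric set. It never exceeds $\dim S$, which is its value for a simplex. The asymmetry of a Cartesian product is the largest asymmetry of a factor. When $S$ is not a point, $\operatorname{asym}(S)$ is the reciprocal of the symmetry studied by Belloni and Freund [3], and it controls how well $S$ can be rounded by ellipsoids [16].

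Our starting point is the duality argument of [6], whose coordinatewise form for LP appears in the analysis of the max central path by Allamigeon et al. [1]. The closest earlier result on shape that we know is due to Gluskin and Litvak [7], who showed that a polytope with few vertices relative to its dimension is very asymmetric. We know of no earlier inequality between the asymmetries of primal and dual level sets.

Section 2 answers the question for LP. Section 3 states the main result, Theorem 3.2, for general cones. Section 4 examines when the bound can be attained, and gives a further obstruction for semidefinite programming (SDP). The remaining proofs are in section 5.

**Notation.** The vector of ones is $e$, and $m$ is the rank of $A$. For primal vectors $x\preceq x'$ means $x'-x\in C$, and for dual vectors it refers to $C^*$. We write $a\lesssim a'$ if $a$ is at most an absolute constant times $a'$. The Euclidean unit ball is $B$, and $K^\circ$ is the polar of $K$. The cone of positive semidefinite matrices of order $p$ is $S^p_+$; for this cone we use the trace inner product, and $n=p(p+1)/2$.

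## 2. Asymmetry of level sets for linear optimization

Let $C=\Re^n_+$, and let $z^*$ be the common optimal value of $P$ and $D$. For $\epsilon,\delta>0$ the level sets are

$$P_\epsilon:=\{x\mid Ax=b,\ x\in C,\ c^Tx\le z^*+\epsilon\},$$

$$D_\delta:=\{s\in C^*\mid A^Ty+s=c\ \text{ and }\ b^Ty\ge z^*-\delta\ \text{ for some }y\},$$

and we put

$$\alpha_\epsilon:=\operatorname{asym}(P_\epsilon),\qquad \beta_\delta:=\operatorname{asym}(D_\delta).$$

**THEOREM 2.1.** *If an LP in $n$ variables and its dual are both strictly feasible, then for every $\epsilon>0$,*

$$(2\alpha_\epsilon+1)(2\beta_\epsilon+1)\ \ge\ 2n+1. \tag{2.1}$$

*Conversely, let $\alpha,\beta$ be nonnegative integers with $(2\alpha+1)(2\beta+1)\ge2n+1$. Then some such LP in $n$ variables has $\alpha_\epsilon\le\alpha$ and $\beta_\delta\le\beta$ for all $\epsilon,\delta>0$.*

Taking $n=2\alpha\beta+\alpha+\beta$ shows that every pair of positive integers gives equality in (2.1) for some LP. By (2.1), one of $P_\epsilon$ and $D_\epsilon$ has asymmetry at least $(\sqrt{2n+1}-1)/2$. If one of them is centrally symmetric, the other has asymmetry at least $(n-1)/3$.

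*Remark 2.1.* Since $\beta_\epsilon\le\dim D_\epsilon\le m$, the theorem gives $\alpha_\epsilon\ge(n-m)/(2m+1)$. Up to polarity and a constant factor, this is the estimate of [7]. Inequality (2.1) replaces the dimension of the dual set by its asymmetry, which can be much smaller.

## 3. Conic optimization and the min-widths of the cone

We keep the definitions of $P_\epsilon$, $D_\delta$, $\alpha_\epsilon$, and $\beta_\delta$ for a general cone, under the following assumption.

*Assumption A.* The cone $C$ is regular (closed, convex, pointed, and with nonempty interior). Problem $P$ has a feasible $x\in\operatorname{int}C$, and $D$ has a feasible $s\in\operatorname{int}C^*$.

By conic duality, optimal solutions $x^*$ and $s^*$ then exist, the optimal values agree, and all level sets are compact. For feasible $x$ and $(y,s)$ define the gaps $g(x):=c^Tx-z^*$ and $h(s):=z^*-b^Ty=s^Tx^*$. They are nonnegative and affine, and

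$$x^Ts=g(x)+h(s). \tag{3.1}$$

Problem $D$ can be written in the format of $P$ with $n-m$ equations, so each statement below has a counterpart with the two problems exchanged.

Given a norm on $\Re^n$, the *min-width* $\tau_C$ is the largest radius of a ball that lies in $C$ and has a center of norm one. The min-width $\tau_{C^*}$ is defined with the dual norm. Either one can be made equal to $1$ by a choice of norm [6, section 4.3]. The relevant quantity here is how large they can be made together.

**DEFINITION 3.1.** *For a regular cone $C$, let*

$$\kappa_C:=\inf_{\|\cdot\|}\ \frac1{\tau_C\,\tau_{C^*}},$$

*where the infimum is over all norms on $\Re^n$.*

**THEOREM 3.2.** *Under Assumption A, for all $\epsilon,\delta>0$,*

$$\epsilon\,\alpha_\epsilon(1+\beta_\delta)+\delta\,\beta_\delta(1+\alpha_\epsilon)\ \ge\ \kappa_C\min\{\epsilon,\delta\}. \tag{3.2}$$

*In particular,*

$$(2\alpha_\epsilon+1)(2\beta_\epsilon+1)\ \ge\ 2\kappa_C+1. \tag{3.3}$$

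To compute $\kappa_C$, call a pair $(\bar x,\bar s)\in\operatorname{int}C\times\operatorname{int}C^*$ *admissible* if

$$(\bar s^Tu)(\bar x^Tv)\ge u^Tv\qquad\text{for all }u\in C,\ v\in C^*. \tag{3.4}$$

This is equivalent to $u\preceq(\bar s^Tu)\bar x$ for all $u\in C$, and also to $v\preceq(\bar x^Tv)\bar s$ for all $v\in C^*$.

**PROPOSITION 3.3.** *For a regular cone, $\kappa_C$ is the infimum of $\bar x^T\bar s$ over all admissible pairs. It equals $n$ for $\Re^n_+$ and $p$ for $S^p_+$.*

We defer these two proofs to section 5 and first deduce the LP theorem.

*Proof of Theorem 2.1.* Inequality (2.1) is (3.3) with $\kappa_C=n$.

For the converse, the hypothesis says that $n\le\beta(\alpha+1)+\alpha(\beta+1)$. So we can split the variables into at most $\beta$ groups of size at most $\alpha+1$ (the first kind) and at most $\alpha$ groups of size at most $\beta+1$ (the second kind). Require the variables in each group of the first kind to sum to $1$. Require those in each group of the second kind to share a common value, and minimize the sum of these common values.

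Then $z^*=0$, and $P_\epsilon$ is a product of simplices of dimension at most $\alpha$. There is one simplex for each group of the first kind, and one more for the common values. In the dual, the $s_j$ sum to $1$ on each group of the second kind and share a common value on each group of the first kind, and $h(s)$ is the sum of these common values. Hence $D_\delta$ is a product of simplices of dimension at most $\beta$. Both problems are strictly feasible. ∎

These examples resemble the Dirac combs that are extremal in the uncertainty principle of Donoho and Stark [5].

*Remark 3.1.* If $S$ lies between an ellipsoid and its concentric dilate by a factor $\rho$, then $\operatorname{asym}(S)\le\rho$. A $\vartheta$-self-concordant barrier for $S$ provides such an ellipsoid with $\rho\le3\vartheta$ [10, Theorem 4.2.6]. Hence any barriers for the relative interiors of $P_\epsilon$ and $D_\epsilon$, even ones tailored to the instance, have parameters satisfying $(6\vartheta_P+1)(6\vartheta_D+1)\ge2\kappa_C+1$.

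## 4. On attaining the bound

We bound asymmetries from above with the following test, proved in Lemma 5.1. If $\alpha>0$ and a primal feasible $\bar x$ satisfies

$$x\preceq(1+\alpha)\bar x\ \ \text{for all }x\in P_\epsilon,\qquad (1+\alpha)g(\bar x)\le\alpha\epsilon, \tag{4.1}$$

then $\alpha_\epsilon\le\alpha$. The same test applies to $D_\delta$, with $h$ in place of $g$.

### 4.1. The constant is best possible for every cone

Let $(\bar x,\bar s)$ be admissible and put $k:=\bar x^T\bar s$. Take $A=I$, $b=\bar x$, and $c=0$. Then $\alpha_\epsilon=0$ and $D_\delta=\{s\in C^*\mid\bar x^Ts\le\delta\}$. Every $s\in D_\delta$ satisfies $s\preceq\delta\bar s$, so the test at the point $\delta\bar s/(1+k)$ gives $\beta_\delta\le k$. By Proposition 3.3, the infimum of the left side of (3.3) over all problems on $C$ is therefore exactly $2\kappa_C+1$.

### 4.2. Unequal levels

For $\epsilon\ge\delta$, inequality (3.2) implies

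$$(1+\alpha_\epsilon)(1+\beta_\delta)\ \ge\ \frac{\kappa_C}{2}\cdot\frac\delta\epsilon .$$

The next example shows that $\delta/\epsilon$ cannot be replaced by a constant multiple of $(\delta/\epsilon)^\gamma$ for any $\gamma<1$.

Index $n=2^{k+1}-1$ nonnegative variables by the nodes of a complete binary tree of height $k\ge1$. Minimize $e^Tx$, requiring the variables on each root-to-leaf path to sum to $1$. Then $z^*=1$, and $\bar x=e/(k+1)$ and $\bar s=e$ are strictly feasible. Every feasible $x$ satisfies $x\le e$, so (4.1) holds with $\alpha=k$ and $\epsilon=n$.

For a node $j$, let $x^j$ be the indicator of the set consisting of $j$ and the siblings of all nonroot nodes on the path from the root to $j$. Each root-to-leaf path meets this set exactly once, so $x^j$ is feasible, and $g(x^j)\le k$. For $\delta=2$ and $s\in D_\delta$, (3.1) gives $s_j\le s^Tx^j\le k+2$. Since $h(e)=1$, the test yields $\beta_\delta\le k+1$.

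Thus both asymmetries are at most $\log_2(n+1)$, while $\epsilon/\delta=n/2$.

### 4.3. Semidefinite optimization

In LP, a few equations suffice to reduce the primal asymmetry: $m$ equations can bring it down to about $n/m$. Inequality (3.3) leaves room for the analogous value $p/m$ in SDP. The next theorem rules this out.

**THEOREM 4.1.** *Let $C=S^p_+$ and suppose that Assumption A holds. Then for all $\epsilon,\delta>0$,*

$$1+\alpha_\epsilon\ \ge\ \frac{p^2}{6(p+2m)},\qquad 1+\beta_\delta\ \ge\ \frac{p^2}{6(p+2(n-m))}.$$

So whenever $m\le p$, every primal level set has asymmetry at least $p/18-1$. This is of the same order as the asymmetry $p-1$ of the base $\{X\succeq0\mid\operatorname{tr}X=1\}$ of the cone. By comparison, the rank bound of Barvinok [2] and Pataki [11] leads to a lower bound of order $p/\sqrt m$.

The theorem has the right order. Let $p=k\ell$ with $k\ge2$, let $c=0$, and require the $k$ diagonal blocks of order $\ell$ to be identity matrices. Then $m=p(\ell+1)/2$. Every feasible $X$ satisfies $X\preceq kI$, so $1+\alpha_\epsilon\le k$, while the theorem gives $1+\alpha_\epsilon\ge k/18$.

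When the number of equations is unrestricted, the whole trade-off in (3.3) is attained up to constants.

**THEOREM 4.2.** *For every $p$ and every $t\in[1,p]$, there is a problem over $S^p_+$ satisfying Assumption A for which $\alpha_\epsilon\lesssim t$ and $\beta_\delta\lesssim p/t$ for all $\epsilon,\delta>0$.*

For $t=\sqrt p$, our construction uses on the order of $p^2$ equations, whereas Theorem 4.1 requires only on the order of $p^{3/2}$. We do not know the least number that suffices.

### 4.4. Balanced problems over an arbitrary cone

By Theorem 2.1, the best simultaneous bound on $\alpha_\epsilon$ and $\beta_\epsilon$ over $\Re^n_+$ has order $\sqrt n$. Up to a constant factor, no cone of the same dimension is worse.

**THEOREM 4.3.** *For every regular cone $C\subset\Re^n$, there is a problem over $C$ satisfying Assumption A for which $\alpha_\epsilon\lesssim\sqrt n$ and $\beta_\delta\lesssim\sqrt n$ for all $\epsilon,\delta>0$.*

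The problems in Theorems 4.2 and 4.3 have $c=0$ and come from random subspaces, in the manner of Kashin's decomposition (see [12, Chapter 6]). The proof of Theorem 4.3 uses the slicing theorem of Klartag and Lehec [9].

## 5. Proofs of main results

Assumption A is in force in the first two lemmas.

**LEMMA 5.1.** *For $\alpha=\alpha_\epsilon$, some primal feasible $\bar x\in\operatorname{int}C$ satisfies (4.1). Conversely, if $\alpha>0$ and a primal feasible $\bar x$ satisfies (4.1), then $\alpha_\epsilon\le\alpha$.*

*Proof.* Let $\bar x$ attain the asymmetry $\alpha=\alpha_\epsilon$. For each $x\in P_\epsilon$ there is $x'\in P_\epsilon$ with $(1+\alpha)\bar x=x+\alpha x'$. Hence $x\preceq(1+\alpha)\bar x$. Taking $x=x^*$ gives $(1+\alpha)g(\bar x)=\alpha g(x')\le\alpha\epsilon$. A short step from $x^*$ toward a strictly feasible point produces a point of $P_\epsilon\cap\operatorname{int}C$, and taking this point as $x$ gives $\bar x\in\operatorname{int}C$.

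Conversely, (4.1) implies that $\bar x\in P_\epsilon$. For $x\in P_\epsilon$, the point $x':=((1+\alpha)\bar x-x)/\alpha$ is feasible, and $g(x')\le(1+\alpha)g(\bar x)/\alpha\le\epsilon$. ∎

The next lemma is the duality step in the proof of [6, Theorem 3.2], stated for an arbitrary $v\in C^*$.

**LEMMA 5.2.** *Let $v\in C^*$ and $R>0$ satisfy $v^Tx\le R$ for all $x\in P_\epsilon$. Then some $s\in D_\delta$ satisfies $s\succeq(\min\{\epsilon,\delta\}/R)\,v$.*

*Proof.* The problem of maximizing $v^Tx$ over $P_\epsilon$ has a feasible point in $\operatorname{int}C$ with $g(x)<\epsilon$. By conic duality there are $y$ and $\theta\ge0$ such that

$$w:=\theta c-A^Ty\succeq v,\qquad \theta(z^*+\epsilon)-b^Ty\le R.$$

The second relation reads $w^Tx^*+\theta\epsilon\le R$, and both terms on its left are nonnegative. With $\mu:=\min\{\epsilon,\delta\}/R$ we therefore have $\mu\theta\le1$ and $\mu w^Tx^*\le\delta$.

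Put $s:=(1-\mu\theta)s^*+\mu w$. Then $s-c$ is in the range of $A^T$ and $s\succeq\mu v\succeq0$, so $s$ is dual feasible. Finally, $h(s)=s^Tx^*=\mu w^Tx^*\le\delta$. ∎

*Proof of Proposition 3.3.* Fix a norm, and let $x^0$ and $s^0$ be unit vectors at which $\tau_C$ and $\tau_{C^*}$ are attained. For $u\in C$ and $v\in C^*$ we have $(s^0)^Tu\ge\tau_{C^*}\|u\|$ and $(x^0)^Tv\ge\tau_C\|v\|_*$ [6, Proposition 5.3]. Since $u^Tv\le\|u\|\|v\|_*$, the pair $(x^0/\tau_C,\ s^0/\tau_{C^*})$ is admissible. Its inner product is at most $1/(\tau_C\tau_{C^*})$.

Conversely, let $(\bar x,\bar s)$ be admissible. As in [6, section 4.3], take the norm whose unit ball is $\{u\mid-\bar x\preceq u\preceq\bar x\}$. Then $\tau_C=1$ and $\|\bar s\|_*=\bar x^T\bar s$. For $u\in C$, admissibility gives $\|u\|\le\bar s^Tu$, so $(\bar s+z)^Tu\ge0$ whenever $\|z\|_*\le1$. Thus the dual ball of radius $1$ about $\bar s$ lies in $C^*$, and $\tau_{C^*}\ge1/\bar x^T\bar s$. This proves the formula for $\kappa_C$.

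For $\Re^n_+$, taking $u$ and $v$ to be the $j$th coordinate vector in (3.4) gives $\bar x_j\bar s_j\ge1$, and $(e,e)$ is admissible. So $\kappa_C=n$.

For $S^p_+$, taking $u=zz^T$ and $v=\bar X^{-1}zz^T\bar X^{-1}$ gives $z^T\bar Sz\ge z^T\bar X^{-1}z$ for all $z$. Hence $\operatorname{tr}(\bar X\bar S)\ge p$. Since $(I,I)$ is admissible, $\kappa_C=p$. ∎

*Proof of Theorem 3.2.* Write $\alpha=\alpha_\epsilon$ and $\beta=\beta_\delta$. Let $\bar x$ and $\bar s$ be the points that Lemma 5.1 provides for $P_\epsilon$ and $D_\delta$.

For nonzero $v\in C^*$, Lemma 5.2 applies with $R=(1+\alpha)\bar x^Tv>0$. It gives $s\in D_\delta$ with

$$\frac{\min\{\epsilon,\delta\}}{(1+\alpha)\,\bar x^Tv}\,v\ \preceq\ s\ \preceq\ (1+\beta)\bar s .$$

Therefore $(\lambda\bar x,\bar s)$ is admissible, where $\lambda:=(1+\alpha)(1+\beta)/\min\{\epsilon,\delta\}$. By Proposition 3.3, (3.1), and the gap bounds in (4.1),

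$$\kappa_C\ \le\ \lambda\,(g(\bar x)+h(\bar s))\ \le\ \lambda\left(\frac{\alpha\epsilon}{1+\alpha}+\frac{\beta\delta}{1+\beta}\right).$$

This is (3.2). For $\delta=\epsilon$ it reads $2\alpha\beta+\alpha+\beta\ge\kappa_C$, which is (3.3). ∎

*Proof of Theorem 4.1.* It suffices to prove the first inequality. Write $\alpha=\alpha_\epsilon$, and let $\bar X\succ0$ be given by Lemma 5.1. The change of variables $X\mapsto\bar X^{-1/2}X\bar X^{-1/2}$, $S\mapsto\bar X^{1/2}S\bar X^{1/2}$ preserves the cone, $m$, and the asymmetries. So we may assume that $\bar X=I$.

For $S\in D_\epsilon$ consider the ellipsoid

$$E_S:=\{w\in\Re^p\mid ww^T\preceq S\}=S^{1/2}B .$$

By (3.1), $\operatorname{tr}S\le2\epsilon$. The arithmetic-geometric mean inequality then gives

$$\operatorname{vol}E_S\le(2\epsilon/p)^{p/2}\operatorname{vol}B. \tag{5.1}$$

We bound the average of these volumes from below, using the standard device of shrinking a convex set toward one of its points. Let $\nu$ be the uniform probability measure on $D_\epsilon$ within its affine hull, whose dimension is at most $m$. Put

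$$\rho:=\sqrt{\epsilon/(1+\alpha)},\qquad\theta:=p/(p+2m).$$

Let $z\in\rho B$. For all $X\in P_\epsilon$ we have $z^TXz\le(1+\alpha)\rho^2=\epsilon$. Lemma 5.2, with $v=zz^T$ and $R=\delta=\epsilon$, gives $S_z\in D_\epsilon$ with $S_z\succeq zz^T$. The set $\theta S_z+(1-\theta)D_\epsilon$ lies in $D_\epsilon$ and has $\nu$-measure at least $(1-\theta)^m$ (read as $1$ if $m=0$). Each of its members $S$ satisfies $S\succeq\theta zz^T$, that is, $\sqrt\theta z\in E_S$.

Thus every point of $\sqrt\theta\rho B$ belongs to $E_S$ with $\nu$-probability at least $(1-\theta)^m$. Fubini's theorem, applied to the compact set $\{(w,S)\mid S\in D_\epsilon,\ ww^T\preceq S\}$, and (5.1) give

$$(1-\theta)^m\left(\frac{\theta\epsilon}{1+\alpha}\right)^{p/2}\ \le\ \int\frac{\operatorname{vol}E_S}{\operatorname{vol}B}\,d\nu(S)\ \le\ \left(\frac{2\epsilon}p\right)^{p/2}.$$

Hence $1+\alpha\ge\frac p2\,\theta\,(1-\theta)^{2m/p}$. For $m\ge1$ we have $(1-\theta)^{2m/p}=(1+\frac p{2m})^{-2m/p}\ge\exp(-1)>\frac13$, and for $m=0$ this factor is $1$. The result follows. ∎

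The last two theorems share one construction. Let $K$ be a convex body in a Euclidean space, with $0\in\operatorname{int}K$, and let

$$C_K:=\{(\lambda,x)\mid\lambda\ge0,\ x\in\lambda K\},\qquad\text{so that}\qquad C_K^*=\{(\sigma,s)\mid\sigma\ge0,\ -s\in\sigma K^\circ\}.$$

**LEMMA 5.3.** *Suppose that a subspace $L$ and numbers $\alpha,\beta>0$ satisfy*

$$-(K\cap L)\subset\alpha K,\qquad -(K^\circ\cap L^\perp)\subset\beta K^\circ .$$

*Then the problem over $C_K$ with zero objective and constraints $\lambda=1$, $x\in L$ satisfies Assumption A. It has $\alpha_\epsilon\le\alpha$ and $\beta_\delta\le\beta+1$ for all $\epsilon,\delta>0$.*

*Proof.* The point $(1,0)$ is strictly feasible for both problems. We have $P_\epsilon=\{1\}\times(K\cap L)$, so $\alpha_\epsilon\le\alpha$.

The dual feasible points are the $(\sigma,s)\in C_K^*$ with $s\in L^\perp$, and $h(\sigma,s)=\sigma$. Put $\bar\sigma:=\delta(\beta+1)/(\beta+2)$. If $(\sigma,s)\in D_\delta$, then

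$$s\in\sigma\beta K^\circ\subset(\delta(\beta+1)-\sigma)K^\circ .$$

This says that $(\sigma,s)\preceq(\beta+2)(\bar\sigma,0)$. Lemma 5.1, applied to $D_\delta$ at $(\bar\sigma,0)$, gives $\beta_\delta\le\beta+1$. ∎

We use the following known facts in an $N$-dimensional Euclidean space. Random subspaces are uniformly distributed. We write $\operatorname{rad}Q$ for the largest Euclidean norm of a point of $Q$, and $\operatorname{vrad}Q:=(\operatorname{vol}Q/\operatorname{vol}B)^{1/N}$. The Gaussian width is $w(Q):=\mathbb E\max_{u\in Q}\langle G,u\rangle$, where $G$ is standard Gaussian. In (a), (b), and (c), $Q$ is an origin-symmetric convex body.

**(a)** If $L$ is random of codimension $k\ge1$, then $\mathbb E\operatorname{rad}(Q\cap L)\lesssim w(Q)/\sqrt k$ [14, Theorem 9.4.2].

**(b)** If $L$ is random of dimension $d\ge1$, with orthogonal projection $\Pi_L$, then $\operatorname{rad}(\Pi_LQ)\lesssim(w(Q)+\sqrt d\operatorname{rad}Q)/\sqrt N$ with probability at least $1-2\exp(-d)>1/4$ [14, Theorem 7.7.1].

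**(c)** If $rB\subset Q$ and $\operatorname{vrad}Q\le\gamma r$, and $L$ is random of dimension between $1$ and $2N/3$, then $\operatorname{rad}(Q\cap L)\le\gamma'r$ with probability at least $3/4$. Here $\gamma'$ depends only on $\gamma$. This is the volume ratio theorem [12, Theorem 6.1].

**(d)** If a convex body $K$ has centroid $0$, then $\operatorname{vrad}K\cdot\operatorname{vrad}K^\circ\le1$ (the Blaschke–Santaló inequality [13]). If $K$ is origin-symmetric, this product is $\gtrsim1$ [4].

**(e)** If the uniform distribution on a convex body $K$ has mean $0$ and identity covariance, then $B\subset K\subset(N+1)B$ [8] and $\operatorname{vrad}K\gtrsim\sqrt N$ [9].

*Proof of Theorem 4.2.* For $p\le3$ the problem of section 4.1 suffices, since asymmetry is at most dimension. Let $p\ge4$. Work in the space of traceless symmetric matrices, of dimension $N=p(p+1)/2-1\ge p^2/2$, and put $K:=\{Z\mid I+Z\succeq0\}$.

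The map $(\lambda,Z)\mapsto\lambda I+Z$ is a linear isomorphism from $C_K$ onto $S^p_+$. Also $K^\circ=-K/p$, and $-Z\in\alpha K$ whenever $\|Z\|_{\rm op}\le\alpha$. By Lemma 5.3, it is enough to find a subspace $L$ with

$$\|Z\|_{\rm op}\lesssim t\ \text{ on }K\cap L,\qquad\|Z\|_{\rm op}\lesssim p/t\ \text{ on }K\cap L^\perp. \tag{5.2}$$

Exchanging $L$ and $L^\perp$ exchanges $t$ and $p/t$, so we may assume that $t\le\sqrt p$.

Let $Q$ be the orthogonal projection of the trace-norm unit ball onto the traceless matrices. Its support function is $\|\cdot\|_{\rm op}$. Hence $\operatorname{rad}Q\le1$, and $w(Q)\lesssim\sqrt p$ by the standard bound on the norm of a Gaussian symmetric matrix. Every $Z\in K$ has trace norm at most $\operatorname{tr}(I+Z)+\operatorname{tr}I=2p$, so $K\subset2pQ$.

Let $L$ be random of dimension $d:=\lfloor t^2p/4\rfloor$. Then $d\ge1$ and $t^2p/8\le d\le N/2$. Apply (a) and Markov's inequality to each of $L$ and $L^\perp$, with failure probability $1/10$, and apply (b) to $L$. With positive probability,

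$$\operatorname{rad}(Q\cap L)\lesssim\frac1{\sqrt p},\qquad\operatorname{rad}(Q\cap L^\perp)\lesssim\frac1t,\qquad\operatorname{rad}(\Pi_LQ)\lesssim\frac t{\sqrt p}.$$

For $Z\in K\cap L$ we obtain

$$\|Z\|_{\rm op}=\max_{U\in Q}\langle\Pi_LU,Z\rangle\le\operatorname{rad}(\Pi_LQ)\cdot2p\operatorname{rad}(Q\cap L)\lesssim t .$$

For $Z\in K\cap L^\perp$ we obtain $\|Z\|_{\rm op}\le\|Z\|_F\le2p\operatorname{rad}(Q\cap L^\perp)\lesssim p/t$. This proves (5.2). ∎

*Proof of Theorem 4.3.* For $n\le2$ the problem of section 4.1 again suffices, so let $N:=n-1\ge2$. After a linear change of variables, $C=C_K$ with $K\subset\Re^N$ as in (e).

We first record a standard covering argument. Let $T$ be a convex body with $0\in\operatorname{int}T$, let $r>0$, and suppose that

$$\operatorname{vrad}T\le\gamma\operatorname{vrad}(T\cap rB). \tag{5.3}$$

Choose a maximal family of points $x_i\in T$ for which the sets $x_i+(T\cap rB)$ are disjoint. These sets lie in $2T$, so there are at most $(2\gamma)^N$ of them. By maximality, the balls $x_i+2rB$ cover $T$. The origin-symmetric body $W:=T-T+rB$ is then covered by the balls $x_i-x_j+5rB$, so

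$$\operatorname{vrad}W\le20\gamma^2r. \tag{5.4}$$

Since $W$ contains both $T$ and $rB$, fact (c) applies. A random subspace of dimension between $1$ and $2N/3$ therefore meets $T$ in a set of radius at most $\gamma''r$ with probability at least $3/4$, where $\gamma''$ depends only on $\gamma$.

Now put $r:=\sqrt{2N}$. The mean squared norm on $K$ is $N$, so $K\cap rB$ has at least half the volume of $K$. Thus (5.3) holds for $(K,r)$ with $\gamma=2$.

The corresponding body $W$ satisfies $W^\circ\subset K^\circ\cap r^{-1}B$. By (5.4), (d), and (e),

$$\operatorname{vrad}(K^\circ\cap r^{-1}B)\ge\operatorname{vrad}W^\circ\gtrsim\frac1r,\qquad\operatorname{vrad}K^\circ\le\frac1{\operatorname{vrad}K}\lesssim\frac1r .$$

So (5.3) also holds for $(K^\circ,1/r)$, with an absolute constant $\gamma$.

Let $L$ be random of dimension $\lfloor N/2\rfloor$. Both $L$ and $L^\perp$ have dimension between $1$ and $2N/3$. With probability at least $1/2$,

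$$\operatorname{rad}(K\cap L)\lesssim\sqrt N,\qquad\operatorname{rad}(K^\circ\cap L^\perp)\lesssim1/\sqrt N .$$

By (e), $B\subset K$ and $B\subset(N+1)K^\circ$. The hypotheses of Lemma 5.3 therefore hold with $\alpha\lesssim\sqrt N$ and $\beta\lesssim(N+1)/\sqrt N$, which proves the theorem. ∎
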